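# HOW FAST CAN THE CONFORMAL CORRECTION VANISH? SHARP EXPONENTS FOR LOWER PREDICTIVE BOUNDS UNDER HÖLDER RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model-agnostic lower predictive bound must cover when its base learner is wrong, and should need little correction when the learner is right. We determine how small the correction can be for right-censored data. Censoring is conditionally independent, satisfies positivity, and is $\gamma$-Hölder in $p$ covariates, with $\gamma\le1$ and known constants. Marginal coverage, at a level above one half, is required in finite samples for every event-time law and every learner. Put $d=p/\gamma$. When the learner is exact and the law is regular, the minimax correction is $n^{-\min(1/2,\rho)+o(1)}$. If all censoring times are recorded, then $\rho=2/d$. Otherwise $\rho$ depends on what the learner reports: it is $2/(d+1)$ for a survival curve, $\max\{1/d,2/(d+4)\}$ for finitely many quantiles with the censoring law, and $1/d$ for finitely many quantiles alone. If only uncensored subjects are used, the minimax correction does not vanish. The lower bounds apply to all calibration rules, and a constant shift of the fitted quantile attains each exponent.

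## 1 INTRODUCTION

A lower predictive bound is a time that a new subject will survive with prescribed probability. It is usually built by fitting a conditional quantile and subtracting a correction computed from held-out data. Without censoring, an exact fit needs a correction of order $n^{-1/2}$. Under an unknown covariate-dependent censoring law, the held-out data must also rule out errors that censoring could conceal. This paper measures the cost of doing so.

### 1.1 LITERATURE REVIEW

Our starting point is the DFT–cQRF paper (Anonymous). It assumes a censoring law that is Hölder in the covariates, uniformly in time, and its data contain every censoring time. It fits a censoring law and one conditional quantile, and then calibrates on uncensored subjects. Its Theorem 2 gives coverage conditional on the test subject being uncensored and within an estimated horizon. Its Theorem 1 asserts, without a rate, that the correction tends to zero. We ask how far these two aims can be achieved together, with coverage over the whole population, and what each ingredient of that pipeline contributes.

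Candès et al. (2023) showed that conditional independence alone forces a universally valid bound to cover the censored time. They obtained finite-sample coverage when the censoring law is known. With estimated weights, their guarantee and those of Gui et al. (2024), Davidov et al. (2025) and Yang and Zhao (2026) lose an amount governed by unknown estimation errors. Padding the level by the worst-case error of a Hölder estimator costs order $n^{-1/(d+2)}$, the rate of Stone (1982). Farina et al. (2025) and Si and Qiu (2025) give asymptotic guarantees under assumptions on the fitted models. Isaev et al. (2026) prove minimax limits for calibration under a known covariate shift. We know of no earlier sharp rate for the correction under an unknown Hölder censoring law.

Several of our tools are established.

- Requiring validity on a large class and precision on a smaller one follows the theory of adaptive confidence intervals (Cai and Low, 2004). Calibration through a confidence bound follows Bates et al. (2021).
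- The rate $n^{-2/d}$ and multiscale collision statistics are familiar from Wasserstein testing (Do Ba et al., 2011; Deng et al., 2017). Our recorded-time result adapts those ideas.
- The lower bounds use random signs (Ingster, 1987), correlated nuisance perturbations (Robins et al., 2009) and moment matching (Lepski et al., 1999).
- The upper bounds use the Duhamel identity (Gill and Johansen, 1990) and a randomized form of redistribution to the right (Efron, 1967).

### 1.2 OUR CONTRIBUTIONS

We work under conditional independence, positivity and a known Hölder condition on censoring.

- We construct bounds with finite-sample marginal coverage and no remainder term, for arbitrary learners, covariate laws and event-time laws.
- We find the optimal exponent of the correction at an exact learner and a regular law, for three kinds of sample and three kinds of learner output. Whenever censored subjects are retained, the rate is polynomially faster than $n^{-1/(d+2)}$.
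- We show that when censoring times are unrecorded and $d>2$, an exact survival curve permits a polynomially smaller correction than any fixed set of exact quantiles. This remains so if the quantiles come with the exact censoring law.

## 2 METHODOLOGY AND ALGORITHM

**Preliminaries.** Let $X\in[0,1]^p$, with the sup norm, and let $T,C>0$ be the event and censoring times. Write $Y=\min(T,C)$ and $\delta=\mathbb 1\{T\le C\}$. Given $X=x$, let $S(t\mid x)=1-F(t\mid x)$ and $G(t\mid x)$ be the probabilities that $T>t$ and $C>t$, and let $Q_a(x)$ be the $a$-quantile of $T$.

Fix $\alpha\in(0,1/2)$, $\gamma\in(0,1]$, $L>0$ and $g\in(0,1)$, and put $d=p/\gamma\ge1$. Time is scaled so that the prediction window is $[0,1]$. The class $\mathcal P$ consists of all laws with $T\perp C\mid X$ and

$$G(1\mid x)\ge g,\qquad \sup_{t\le1}|G(t\mid x)-G(t\mid x')|\le L\|x-x'\|^\gamma\quad\text{for all }x,x'. \tag{1}$$

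The calibration sample contains $n$ independent subjects and takes one of three forms:

- *recorded:* $(X_i,Y_i,\delta_i,C_i)$;
- *ordinary:* $(X_i,Y_i,\delta_i)$;
- *events-only:* $(\delta_iX_i,\delta_iY_i,\delta_i)$.

We condition on the training data and call the learner's output a *report*. Fix a finite set $\mathcal A\subset(0,1)$ containing $\alpha$. There are three types of report.

- **Q:** functions $\hat Q_a$ for $a\in\mathcal A$, where $\hat Q:=\hat Q_\alpha$ takes values in $[0,1]$.
- **QG:** a Q report together with a survivor function $\hat G(\cdot\mid x)$ satisfying (1).
- **S:** a Q or QG report together with a survivor function $\hat S(\cdot\mid x)$ satisfying $\hat S(\hat Q(x)\mid x)=1-\alpha$.

Reported survivor functions are continuous in time and equal one at time zero. A report is *exact* if all its entries are the true ones.

A *calibrator* is a possibly randomized map from a report and a sample to a function $\hat T\ge0$. It is *valid* if

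$$P\{T_{n+1}\ge\hat T(X_{n+1})\}\ge1-\alpha\quad\text{for every }P\in\mathcal P\text{ and every report.}$$

Precision is assessed on *regular* laws, which satisfy the density and at-risk bounds of Appendix A. The minimax correction is

$$\mathcal R_n=\inf_{\text{valid calibrators}}\ \sup_{P\text{ regular}}\ E_P\int\{Q_\alpha(x)-\hat T(x)\}_+\,dP_X(x),$$

where the calibrator receives the exact report for $P$.

**Methodology.** The following procedure applies to recorded and ordinary samples. Put $b_n=\sqrt{\log n/n}$, and let $m=P\{T<\hat Q(X)\}$ be the miscoverage of the uncorrected fit.

Step 1 **Certify the Fit.** Compute an upper confidence bound $\hat U$ for $m$. The formulas are in Appendix B. For a recorded sample, use (3). For an ordinary sample, use (4) with an S report, (5) with a QG report when $d>4$, and (6) otherwise.

Step 2 **Compute Conformity Scores.** Put
$$\hat H(q)=n^{-1}\#\{i:\delta_i=1,\ 0<\hat Q(X_i)-Y_i\le q\}.$$
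This counts the observed misses that a shift by $q$ would repair.

Step 3 **Calibrate the Shift.** Put $\hat q=\inf\{q\ge0:\hat U-\hat H(q)\le\alpha-2b_n\}$, with $\inf\emptyset=\infty$.

Step 4 **Construct the Bound.** Return $\hat T(x)=\{\hat Q(x)-\hat q\}_+$. If $n$ is below a constant $n_0(\alpha,p,\gamma)$, return $\hat T\equiv0$ instead.

The scores in Step 2 are those of DFT–cQRF. The difference is that the rank at which they are read is determined from the whole sample.

## 3 THEORETICAL RESULTS

Proofs are in Appendices B and C. Define $\rho$ by Table 1 and put $\rho^*=\min(\rho,1/2)$.

**Table 1: The exponent $\rho$, with $d=p/\gamma$.**

| Sample | Q report | QG report | S report |
|---|---|---|---|
| Recorded | $2/d$ | $2/d$ | $2/d$ |
| Ordinary | $1/d$ | $\max\{1/d,\ 2/(d+4)\}$ | $2/(d+1)$ |
| Events-only | $0$ | $0$ | $0$ |

The notation $\tilde O$ hides a constant and a power of $\log n$. Constants may depend on the fixed model parameters, but not on $n$, $P$ or the report. A report is *$\varepsilon$-accurate* if $\sup_x|F(\hat Q(x)\mid x)-\alpha|\le\varepsilon$ and each reported law has a density uniformly within $\varepsilon$ of the true density on $[0,1]$. We take $0\le\varepsilon\le1$.

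**Proposition 1.** *Consider a recorded or ordinary sample with $n\ge n_0$.*

*(a) For every $P\in\mathcal P$ and every report, $P(\hat U\ge m)\ge1-1/n$.*

*(b) If $P$ is regular and the report is $\varepsilon$-accurate, then $\hat U\le\alpha+\tilde O(\varepsilon+n^{-\rho^*})$ with probability $1-O(1/n)$.*

**Theorem 1.** *For recorded and ordinary samples, Steps 1–4 define a valid calibrator for every $n$. If $P$ is regular and the report is $\varepsilon$-accurate, then*
$$E\sup_x|\hat T(x)-Q_\alpha(x)|=\tilde O(\varepsilon+n^{-\rho^*}).$$

*Remark 1.* The procedure does not use $\varepsilon$ or the regularity constant. The proof also shows that coverage conditional on the calibration sample is at least $1-\alpha$ with probability at least $1-2/n$.

**Theorem 2.** *Fix $\alpha,p,\gamma,L,g,\mathcal A$ as in Section 2 and the regularity constant $B\ge4$. In each of the nine cases of Table 1,*
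$$\mathcal R_n=n^{-\rho^*+o(1)}.$$
*For events-only samples, $\mathcal R_n$ is bounded away from zero.*

*Remark 2.* The lower bounds allow arbitrary covariate-dependent corrections. Their constructions use uniform covariates and a single constant censoring horizon. Knowing the covariate law and the horizon therefore improves no exponent.

*Remark 3.* The exponent equals $1/2$ exactly when $d\le4$ for recorded samples. For ordinary samples, it equals $1/2$ exactly when $d\le3$ with a survival curve, and exactly when $d\le2$ without one. Adding the exact censoring law to the quantiles improves the exponent only when $d>4$.

## 4 EXAMPLES

**The rates separate.** For Lipschitz censoring, Table 2 lists $\rho^*$ and the exponent obtained by padding for weight estimation.

**Table 2: Exponents for $\gamma=1$.**

| $p$ | Recorded | Ordinary, S | Ordinary, QG | Ordinary, Q | Padding |
|---|---|---|---|---|---|
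| 3 | 1/2 | 1/2 | 1/3 | 1/3 | 1/5 |
| 4 | 1/2 | 2/5 | 1/4 | 1/4 | 1/6 |
| 8 | 1/4 | 2/9 | 1/6 | 1/8 | 1/10 |

**Calibration on uncensored subjects.** Let $T\sim\mathrm{Unif}(0,2)$ and $C\sim\mathrm{Unif}(0,\tau)$ with $\tau>2$, independent of each other and of $X$. Then $Q_\alpha=2\alpha$, and the true horizon filters out nobody. Given $\delta=1$, the density of $T$ is proportional to $1-t/\tau$ on $(0,2)$, so its $\alpha$-quantile $t_\alpha$ is less than $2\alpha$.

With the exact quantile and horizon, the DFT–cQRF correction therefore converges to $2\alpha-t_\alpha>0$. The argument for Theorem 1(a) of that paper treats a population score quantile as a quantile among uncensored subjects, and this step fails in general. We use none of that paper's results.

## 5 LIMITATIONS AND FUTURE WORK

The constants $\gamma,L,g$ must be known, and we treat only $\gamma\le1$. Theorem 2 identifies exponents and leaves subpolynomial factors open. The set of reported quantile levels is fixed; letting it grow with $n$ is a natural next question. Condition (1) imposes no smoothness in time, and adding such smoothness may change the ordinary-sample rates. The constants in the certificates are conservative, and we have not evaluated the procedure numerically.

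## REFERENCES

Anonymous. Distribution-free lower predictive bounds for right-censored time-to-event data via hybrid quantile learning and DFT-adaptive conformal calibration. Manuscript.

Bates, Angelopoulos, Lei, Malik and Jordan (2021). Distribution-free, risk-controlling prediction sets. *J. ACM* 68.

Cai and Low (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.

Candès, Lei and Ren (2023). Conformalized survival analysis. *JRSS B* 85.

Davidov, Feldman, Shamai, Kimmel and Romano (2025). Conformalized survival analysis for general right-censored data. *ICLR*.

Deng, Li and Wu (2017). Wasserstein identity testing. arXiv:1710.10457.

Do Ba, Nguyen, Nguyen and Rubinfeld (2011). Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.* 48.

Efron (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp.* 4.

Farina, Kuchibhotla and Tchetgen Tchetgen (2025). Doubly robust and efficient calibration of prediction sets for censored time-to-event outcomes. arXiv:2501.04615.

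Gill and Johansen (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* 18.

Gui, Hore, Ren and Barber (2024). Conformalized survival analysis with adaptive cut-offs. *Biometrika* 111.

Ingster (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.

Isaev, Conrad, Belomestny, Moulines and Samsonov (2026). Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.

Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

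Si and Qiu (2025). Training-set conditionally valid prediction sets with right-censored data. arXiv:2505.02213.

Stone (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Yang and Zhao (2026). When does conformal calibration need censoring weights? Cause-of-failure prediction sets under competing risks. arXiv:2610.08602.

# APPENDICES: TECHNICAL DETAILS

## A REGULARITY CONDITIONS

Fix $B\ge4$. A law in $\mathcal P$ is *regular* if the following hold for all $x$.

(R1) **Design.** $X$ has a density between $1/B$ and $B$.

(R2) **Bounded densities.** The conditional densities of $T$ and $C$ exist and are at most $B$.

(R3) **Target quantile.** $Q_\alpha(x)\le1$, and the conditional density of $T$ is at least $1/B$ within distance $\alpha/B$ of $Q_\alpha(x)$.

(R4) **At-risk positivity.** $S(1\mid x)\ge1/B$.

None of these conditions is used for coverage.

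For integer $1/h$, the *cells of side $h$* are the $h^{-p}$ cubes $c$ of the regular partition of $[0,1]^p$. The centre of $c$ is $x_c$. We write $\chi=\mathbb 1\{T<\hat Q(X)\}$ and $A=(2+L)/g^2$.

## B PROOF OF PROPOSITION 1

Each certificate below uses $O(\log^2n)$ deviation bounds, each failing with probability at most $2n^{-2}$. A union bound gives the stated probabilities for $n\ge n_0$. We work on the event where all of them hold.

**Lemma 1.** *Let $V_1,\dots,V_n$ be i.i.d. vectors with $\|V\|_1\le2$. Put $\mu=\|EV\|_2$ and $\nu=\|E|V|\|_2$, with absolute values taken coordinatewise. There are statistics $\hat\mu,\hat\nu$ such that, with probability at least $1-2n^{-2}$,*
$$\nu\le\hat\nu\le\tilde O(\nu+1/n),\qquad \mu\le\hat\mu\le\tilde O\big(\mu+\sqrt{\nu/n}+1/n\big).$$

*Proof.* Form $\lceil16\log n\rceil$ disjoint blocks of equal size $N\asymp n/\log n$. In one block, let $U$ be the average of $\langle V_i,V_j\rangle$ over distinct pairs, so that $EU=\mu^2$. We have
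$$E\langle V,EV\rangle^2\le2\sum_jE|V^{(j)}|\,(EV^{(j)})^2\le2\nu\mu^2,\qquad E\langle V_1,V_2\rangle^2\le4\nu^2.$$
The variance formula for U-statistics gives $\operatorname{Var}U\le8\nu\mu^2/N+16\nu^2/N^2$. By Chebyshev's inequality, with probability at least $3/4$,
$$|U-\mu^2|\le\mu^2/2+24\nu/N.$$
By Hoeffding's inequality, the median $\bar U$ over blocks satisfies the same bound with probability at least $1-n^{-2}$.

Applying this to $|V|$ gives a median $\bar U'\ge0$ with
$$|\bar U'-\nu^2|\le\nu^2/2+24\nu/N\le3\nu^2/4+576/N^2.$$
Take $\hat\nu=2\sqrt{\bar U'}+48/N$ and $\hat\mu=(2\bar U_++48\hat\nu/N)^{1/2}$. $\square$

Suppose that each subject yields an observable signed measure $Z$ on $[0,1]$ with $|Z|([0,1])\le2$. For $e\in(0,1]$, define
$$D(h,e)=\sup\sum_cE\Big[\mathbb 1\{X\in c\}\int\omega_c\,dZ\Big].$$
The sum is over cells of side $h$. The supremum is over functions $\omega_c$ with $\|\omega_c\|_\infty\le e$ and total variation at most one.

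**Lemma 2.** *Using $O(\log n)$ applications of Lemma 1, one obtains a statistic $\hat D(h,e)\ge D(h,e)$. Suppose also that (R1) holds, and that $E[\,|Z|\mid X]$ and $E[Z\mid X]$ have Lebesgue densities that are uniformly $O(1)$ and $O(\varepsilon)$, respectively. Then*
$$\hat D(h,e)\le\tilde O\big(\varepsilon+n^{-1/2}+h^{-p/4}e^{3/4}n^{-1/2}+h^{-p/2}e^{1/2}n^{-1}\big). \tag{2}$$

*Proof.* For $0\le l\le l_*=\lceil\log_2n\rceil$, partition $[0,1]$ into $2^l$ dyadic intervals $I$. On each $I$, let $\omega_c^l$ be the value of $\omega_c$ at the left endpoint. Put $\omega_c^{-1}=0$.

The $2^l$ values of $\omega_c^l-\omega_c^{l-1}$ are at most $2e$ in absolute value, and their absolute sum is at most one. Their Euclidean norm over all pairs $(c,I)$ is therefore at most
$$\beta_l=2h^{-p/2}\min(e^{1/2},2^{l/2}e).$$
Likewise, the oscillations of the $\omega_c$ on the intervals of level $l_*$ have Euclidean norm at most $2h^{-p/2}e^{1/2}$.

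Let $\mu_l,\nu_l$ be the quantities of Lemma 1 for the vector $(\mathbb 1\{X\in c\}Z(I))_{c,I}$ at level $l$. Let $\nu_*$ be the quantity $\nu$ for $(\mathbb 1\{X\in c\}|Z|(I))_{c,I}$ at level $l_*$. Cauchy–Schwarz gives
$$D(h,e)\le\hat D(h,e):=\sum_{l\le l_*}\beta_l\hat\mu_l+2h^{-p/2}e^{1/2}\hat\nu_*.$$

Under the additional assumptions,
$$\nu_l\lesssim(h^p2^{-l})^{1/2},\qquad\mu_l\lesssim\varepsilon(h^p2^{-l})^{1/2},\qquad\nu_*\lesssim(h^p/n)^{1/2}.$$
Thus $\beta_l\mu_l\lesssim\varepsilon$. Bounding the minimum in $\beta_l$ by a geometric mean gives $\beta_l\le2h^{-p/2}2^{l/4}e^{3/4}$, so $\beta_l\sqrt{\nu_l/n}\lesssim h^{-p/4}e^{3/4}n^{-1/2}$. The term involving $\nu_*$ and the $1/n$ terms of Lemma 1 give the rest of (2). $\square$

### B1 RECORDED CENSORING TIMES

As in Candès et al. (2023), use a fixed cutoff. The variable $W=\mathbb 1\{C>1\}(\chi-\alpha)$ is observed, and $m-\alpha=E[Ww(X)]$ for $w(x)=1/G(1\mid x)$.

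Let $w_j=w(x_c)$ on cells of side $2^{-j}$, and put $w_{-1}=0$. By (1), both $|w_j-w_{j-1}|$ and $|w-w_j|$ are at most $A2^{-j\gamma}$. Apply Lemma 1 to $(\mathbb 1\{X\in c\}W)_c$ at each level. Telescoping and Cauchy–Schwarz give $m\le\hat U$, where
$$\hat U=\alpha+A2^{-J\gamma}+A\sum_{j=0}^J2^{j(p/2-\gamma)}\hat\mu_j,\qquad2^{Jp}\asymp n^2. \tag{3}$$

In case (b), $\nu_j\lesssim2^{-jp/2}$ and $\mu_j\lesssim\varepsilon2^{-jp/2}$. Each summand is $\tilde O(\varepsilon+2^{j(p/4-\gamma)}n^{-1/2})$. Hence $\hat U-\alpha\le\tilde O(\varepsilon+n^{-1/2}+n^{-2/d})$.

### B2 A REPORTED SURVIVAL CURVE

With $N(t)=\delta\mathbb 1\{Y\le t\}$, put
$$Z(dt)=(1-\alpha)\mathbb 1\{t<\hat Q(X)\}\Big[\frac{dN(t)}{\hat S(t\mid X)}-\mathbb 1\{Y\ge t\}\,d\frac1{\hat S(t\mid X)}\Big].$$
Its total variation is at most $1+\alpha$. Conditional independence and the product rule give
$$E[Z(dt)\mid X=x]=-(1-\alpha)\mathbb 1\{t<\hat Q(x)\}\,G(t-\mid x)\,d(S/\hat S)(t\mid x).$$
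Therefore $m-\alpha=E\int w(t,X)\,Z(dt)$, where $w(t,x)=1/G(t-\mid x)$.

Define $w_j(t,x)=w(t,x_c)$ on cells of side $2^{-j}$, with $w_{-1}=0$. On each such cell, $w_j-w_{j-1}$ has sup norm at most $A2^{-j\gamma}$. Its variation in $t$ is at most $2/g\le A$, because each $w_j$ is monotone in $t$. Thus $m\le\hat U$, where
$$\hat U=\alpha+2A2^{-J\gamma}+A\sum_{j=0}^J\hat D(2^{-j},2^{-j\gamma}),\qquad2^{-J\gamma}\asymp n^{-2/(d+1)}. \tag{4}$$

In case (b), the derivative of $S/\hat S$ is $O(\varepsilon)$ on $[0,\hat Q)$, since $\hat S\ge1/2$ there. Also $E[\,|Z|\mid X]$ has bounded density, so (2) applies. With $e=2^{-j\gamma}$, its last two terms are
$$e^{(3-d)/4}n^{-1/2}+e^{(1-d)/2}n^{-1}.$$
For $n^{-2/(d+1)}\lesssim e\le1$, this is $O(n^{-1/2}+n^{-2/(d+1)})$, as required.

### B3 A REPORTED QUANTILE AND CENSORING LAW

Put
$$z(t)=\frac{\delta\mathbb 1\{Y\le t\}}{\hat G(Y\mid X)}+\frac{\mathbb 1\{Y>t\}}{\hat G(t\mid X)}-1,\qquad Z=g\,dz,\qquad u=G/\hat G-1.$$
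On $[0,1]$, the measure $Z$ has variation at most two, $|u|\le1/g$, and
$$E[z(t)\mid x]=\int_{(0,t]}u(s-\mid x)\,F(ds\mid x)+S(t\mid x)u(t\mid x)=\int_{(0,t]}S(s\mid x)\,du(s\mid x).$$

Use cells with $h^\gamma\asymp n^{-2/(d+4)}$, and put $\eta=2Ah^\gamma$. For a cell of probability $\pi_c>0$, let $S_c(t)=P(T>t\mid X\in c)$ and $u_c=u(\cdot\mid x_c)$. Both $G$ and $\hat G$ satisfy (1), so $|u-u_c|\le\eta$ on the cell.

By the middle expression in the last display, $\tilde z_c(t)=\int_{(0,t]}S_c\,du_c$ is within $\eta$ of $E[z(t)\mid X\in c]$. Taking $\omega_c=\pm\mathbb 1_{[0,t_c]}$ in the definition of $D$ gives
$$\sum_c\pi_c\|\tilde z_c\|_\infty\le\eta+D(h,1)/g.$$

Where $S_c(t)>0$, we have $u_c(t)=\int_{(0,t]}S_c^{-1}\,d\tilde z_c$. Integration by parts gives $|u_c(t)|\le2\|\tilde z_c\|_\infty/S_c(t)$. Given $X\in c$, the variable $S_c(T-)$ is stochastically at least uniform. Hence
$$E[\chi|u_c(T-)|\mid X\in c]\le\int_0^1\min\Big(\frac1g,\frac{2\|\tilde z_c\|_\infty}v\Big)dv\le\frac1{gn}+2\|\tilde z_c\|_\infty\log n.$$

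Let $\bar I$ be the sample mean of the observable variable $\delta\chi/\hat G(Y\mid X)\in[0,1/g]$, taken as zero when $\delta\chi=0$. Its expectation is $m+E[\chi u(T-\mid X)]$. Hoeffding's inequality and the preceding bounds give $m\le\hat U$, where
$$\hat U=\bar I+(b_n+1/n)/g+\eta+2\{\eta+\hat D(h,1)/g\}\log n. \tag{5}$$

In case (b), $u$ and its time derivative are $O(\varepsilon)$, and $E[\,|Z|\mid X]$ has bounded density. So $E\bar I=\alpha+O(\varepsilon)$ and (2) applies. Since $h^{-p/4}n^{-1/2}\asymp h^\gamma$, we obtain $\hat U-\alpha\le\tilde O(\varepsilon+n^{-2/(d+4)})$.

### B4 A REPORTED QUANTILE ALONE

Use cells with $h^p\asymp\log^2n/n$. In each cell, set $t=0$ and scan its subjects in index order.

- Skip a subject with $Y\le t$. Otherwise accept the subject.
- If the accepted subject has $\delta=1$ or $Y\ge1$, stop and output $\hat m_c=\chi$, which is then observed.
- Otherwise set $t=Y$ and continue.

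If the subjects run out, output $\hat m_c=1$. With $\hat\pi_c$ the empirical cell frequencies, put
$$\hat U=\sum_c\hat\pi_c\hat m_c+2Ah^\gamma+b_n+\Big(\log n\sum_c\hat\pi_c^2\Big)^{1/2}. \tag{6}$$

**Step 1: One accepted subject.** In this step and the next, condition on $X\in c$ and write $m_c=E\chi$. Let $\psi(s)=E[\chi\mid T>s]$, taken as zero if undefined, and put
$$M_s=\chi\mathbb 1\{T\le s\}+\psi(s)\mathbb 1\{T>s\}.$$
This bounded process is almost surely right-continuous and has constant mean $m_c$. For an accepted subject, $M_{C\wedge1}$ equals the output if the scan stops, and equals $\psi$ at the new time otherwise.

Take a partition $t=s_0<\dots<s_k=1$. The increment $\Delta_i=M_{s_i}-M_{s_{i-1}}$ has mean zero and absolute value at most one. It vanishes on $\{T\le s_{i-1}\}$ and is constant on $\{T>s_i\}$. Hence $E|\Delta_i|\le2P(s_{i-1}<T\le s_i)$. By conditional independence,
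$$\Big|E\sum_i\mathbb 1\{C>s_{i-1}\}\Delta_i\Big|=\Big|\sum_iE\big[\{G(s_{i-1}\mid X)-G(s_{i-1}\mid x_c)\}\Delta_i\big]\Big|\le2Lh^\gamma P(T>t).$$
Let the mesh tend to zero and use $P(Y>t)\ge gP(T>t)$. This gives
$$\big|E[M_{C\wedge1}\mid Y>t]-\psi(t)\big|\le2Lh^\gamma/g.$$

**Step 2: The whole scan.** Suppose the supply of subjects is infinite. Almost surely, every time $t$ reached has $P(Y>t)>0$. Each accepted subject ends the scan with probability at least $P(C>1\mid Y>t)\ge g$, so at most $1/g$ subjects are accepted on average.

Since $\psi(0)=m_c$, summing the bounds of Step 1 shows that the output $m_c^\infty$ satisfies
$$|Em_c^\infty-m_c|\le2Lh^\gamma/g^2\le2Ah^\gamma.$$
Extend the actual sample to an infinite one. Then $\hat m_c\ge m_c^\infty$, with equality if some actual subject in the cell has $Y>1$.

**Step 3: Combine.** Given the cell labels, the $\hat m_c$ are independent. By Hoeffding's inequality, the last term of (6) bounds the deviation of $\sum_c\hat\pi_c\hat m_c$ from its conditional mean. The same inequality gives $|\sum_c\hat\pi_cm_c-m|\le b_n$. Hence $m\le\hat U$.

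In case (b), Chernoff's bound shows that all cell counts are of order $\log^2n$ with probability $1-O(1/n)$. Then $\sum_c\hat\pi_c^2=\tilde O(1/n)$. Each subject has $Y>1$ with probability at least $g/B$, so each scan is unfinished with conditional probability $O(1/n)$. Therefore $\hat U\le m+\tilde O(n^{-1/d}+n^{-1/2})$, and $m\le\alpha+\varepsilon$. This completes the proof of Proposition 1. $\square$

## C PROOFS OF THEOREMS

***Proof of Theorem 1.*** The bound $\hat T\equiv0$ is valid, so let $n\ge n_0$, where $n_0$ is large enough that $2/n\le b_n\le\alpha$. Put $H=E\hat H$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $P(\|\hat H-H\|_\infty>b_n)\le2n^{-2}$. With probability at least $1-2/n$, both $\|\hat H-H\|_\infty\le b_n$ and $m\le\hat U$.

The event defining $H(q)$ implies $\hat Q(X)-q\le T<\hat Q(X)$. On the good event, if $\hat q<\infty$, the conditional miscoverage is therefore at most
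$$m-H(\hat q)\le\hat U-\hat H(\hat q)+b_n\le\alpha-b_n.$$
If $\hat q=\infty$, it is zero. Marginal miscoverage is thus at most $\alpha-b_n+2/n\le\alpha$.

For the rate, note that $|\hat T-Q_\alpha|\le1$, so we may assume $\varepsilon\le\alpha/(2B^2)$. By (R3), $|\hat Q-Q_\alpha|\le B\varepsilon$, and $H(q)\ge gq/B$ for $q\le\alpha/(2B)$. On the good event,
$$\hat q\le(B/g)\{(\hat U-\alpha)_++3b_n\}$$
whenever the right side is at most $\alpha/(2B)$. Otherwise the trivial error bound is within a constant factor of that right side. Proposition 1(b) finishes the proof. $\square$

***Proof of Theorem 2.*** The upper bounds follow from Theorem 1 with $\varepsilon=0$, and from $\hat T\equiv0$ for events-only samples. Sections C1–C5 prove the lower bounds.

### C1 REDUCTION TO MIXTURES

Put $\tau=2/(1-g)$. Under the base law $P_\circ$, the variables $X,T,C$ are independent and uniform on $[0,1]^p$, $(0,2)$ and $(0,\tau)$. This law is regular, with $Q_a=2a$ and $G_\circ(1)=(1+g)/2$. All laws below have uniform $X$.

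**Lemma 3.** *Let $\Pi_0$ be a prior on regular laws that share one exact report, with $Q_\alpha\equiv2\alpha$. Let $\Pi_1$ be a prior on laws in $\mathcal P$ whose event-time densities are at most $B$ on $[0,1]$. Suppose that the $\Pi_1$-mean of $P(T<2\alpha)$ is at least $\alpha+\Delta$. Let $\mathcal L$ be the likelihood ratio of the $\Pi_1$-mixture to the $\Pi_0$-mixture for the sample. If $E_0\mathcal L^r\le K_r$ for some $r>1$, then*
$$\mathcal R_n\ge K_r^{-1/(r-1)}(\Delta/B)^{r/(r-1)}.$$

*Proof.* Give a valid calibrator the common report, and put $\ell=\int(2\alpha-\hat T)_+dx\in[0,1]$. Validity under $\Pi_1$ implies $\alpha\ge\alpha+\Delta-BE_1\ell$. By Hölder's inequality, $\Delta/B\le E_1\ell\le K_r^{1/r}(E_0\ell)^{(r-1)/r}$. $\square$

Consequently, if $E_0\mathcal L^r$ is bounded in $n$ for each integer $r\ge2$, then a gap $\Delta\gtrsim n^{-a}$ gives $\mathcal R_n\ge n^{-a-o(1)}$. The next lemma supplies such moment bounds.

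**Lemma 4.** *(a) Let $\Pi_0$ be the point mass at $P_\circ$. Suppose that under $\Pi_1$ one observation has density $1+\sum_D\sigma_Dz\mathbb 1_D$ relative to $P_\circ$. Here the sets $D$ are disjoint, the $\sigma_D$ are independent fair signs, and $|z|\le1$. Then, for integer $r$,*
$$E_0\mathcal L^r\le\exp\Big\{4^rn^2\sum_DP_\circ(D)^2\Big\}.$$

*(b) Suppose both priors are independent across cells of side $h$. Suppose that, given the covariates, the likelihood ratio of a cell containing $N\ge1$ subjects has $r$-th null moment at most $1+\omega_N$, with $\omega_N\ge0$. Then*
$$E_0\mathcal L^r\le\exp\Big\{h^{-p}\sum_{N\ge1}\omega_N(nh^p)^N/N!\Big\}.$$

*Proof.* (a) Take $r$ independent copies of the signs. Then $E_0\mathcal L^r=E(1+\sum_DW_D)^n$, where
$$W_D=\int_D\Big\{\prod_{l\le r}(1+\sigma_D^lz)-1\Big\}dP_\circ.$$
The $W_D$ are independent and centred, with $|W_D|\le2^rP_\circ(D)$. Use $0\le1+\sum W_D\le\exp(\sum W_D)$ and Hoeffding's lemma.

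(b) Given the covariates, the cells are independent. Hence $E_0\mathcal L^r\le E\prod_c(1+\omega_{N_c})$, where $N_c$ is the count in $c$ and $\omega_0=0$. For distinct cells, the multinomial probability of counts $N_1,\dots,N_j$ is at most $\prod_i(nh^p)^{N_i}/N_i!$. Expand the product and sum. $\square$

We use $\phi(x)=\prod_{i\le p}\sin(2\pi x_i/h)$. It vanishes on cell boundaries and is symmetrically distributed on each cell. Both $\int|\phi|$ and $\int\phi^2$ are positive constants. Below, $\zeta>0$ is a sufficiently small constant.

**Checking condition (1).** Suppose that on each cell $G(t\mid x)=\Gamma_c(t,\phi(x))$. Suppose that $\Gamma_c(\cdot,0)$ is the same for all cells, that $\Gamma_c(1,0)=(1+g)/2$, and that $\Gamma_c$ is $O(\zeta h^\gamma)$-Lipschitz in its second argument, uniformly in $t\le1$. Since $\phi$ vanishes on cell boundaries,
$$|G(t\mid x)-G(t\mid x')|\lesssim\zeta h^\gamma\min(1,\|x-x'\|/h)\le\zeta\|x-x'\|^\gamma. \tag{7}$$
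Also $G(1\mid x)\ge(1+g)/2-O(\zeta)$. So (1) holds for small $\zeta$.

### C2 EVENTS-ONLY SAMPLES AND THE PARAMETRIC BOUND

On $(0,2)$, replace the event density by $(1+\zeta\sin\pi t)/2$ and the censoring survivor function by $G_\circ(t)/(1+\zeta\sin\pi t)$. For small $\zeta$ the latter is decreasing, and the new law is in $\mathcal P$. The product of the two functions is unchanged, so the events-only law is unchanged. Meanwhile $P(T<2\alpha)$ increases by a positive constant. Lemma 3 with $\mathcal L=1$ proves the events-only claim.

Next, keep $G_\circ$ and use event density $(1+n^{-1/2})/2$ on $(0,1]$ and $(1-n^{-1/2})/2$ on $(1,2)$. Then $\Delta=\alpha n^{-1/2}$. For the complete data, $E_0\mathcal L^r\le\cosh^n(r/\sqrt n)\le\exp(r^2/2)$, and coarsening the data cannot increase this moment. Thus $\mathcal R_n\ge n^{-1/2-o(1)}$ in all cases.

### C3 RECORDED SAMPLES: THE EXPONENT $2/d$

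Take $h^p\asymp n^{-2}$ and $\eta=\zeta h^\gamma$. Put
$$a=\tfrac14\big(\mathbb 1_{(\alpha,2\alpha)}-\mathbb 1_{(1,1+\alpha)}\big),\qquad b=(\tau/\alpha)\mathbb 1_{(0,\alpha]}-1.$$
Draw an independent fair sign $\sigma$ for each cell. Multiply the base densities of $T$ at $t$ and of $C$ at $s$, respectively, by
$$1+\{\sigma\operatorname{sgn}\phi(x)+\eta|\phi(x)|\}a(t)\qquad\text{and}\qquad1+\sigma\eta\phi(x)b(s).$$
The results are probability densities, the event density is at most one, and (7) applies.

The average over $\sigma$ of the product of the two factors is
$$1+\eta|\phi(x)|(\tau/\alpha)\,a(t)\mathbb 1\{s\le\alpha\}.$$
The added term is supported where $t>s$ and integrates to zero in $t$. It is therefore invisible in a recorded observation. So the observed density ratio has the form $1+\sigma z$, and $|z|\le1$ because both signs give nonnegative densities.

Lemma 4(a), with one set per cell, bounds every moment. Finally, $\Delta=(\alpha\eta/8)\int|\phi|\asymp n^{-2/d}$. The null is the single law $P_\circ$, so the conclusion holds for every type of report.

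### C4 ORDINARY SAMPLES WITH A SURVIVAL CURVE: THE EXPONENT $2/(d+1)$

Here we use independent signs in time as well as across cells. Take $h^{p+\gamma}\asymp n^{-2}$, and divide $(0,2\alpha]$ into $\lceil h^{-\gamma}\rceil$ equal bins. Write their length as $2\pi w$, so that $w\asymp h^\gamma$, and put $\theta=t/w$. On each product of a cell and a bin, draw an independent fair sign $\sigma$ and set $y=\zeta\sigma\phi(x)$.

Let $R_\circ=S_\circ G_\circ$. The base subdensities of observed events and observed censorings are $a_\circ=G_\circ/2$ and $c_\circ=S_\circ/\tau$. On $(0,2\alpha]$, give $T$ and $C$ the hazards
$$\lambda_T=\frac{a_\circ-y\sin\theta}{R_\circ+yw\sin\theta},\qquad\lambda_C=\frac{c_\circ+y(\sin\theta-\cos\theta)}{R_\circ+yw\sin\theta}.$$
Use the base hazards afterwards. For small $\zeta$, both hazards are positive and the event density is at most $B$ on $[0,1]$.

**Step 1: The observed law.** The denominator is continuous across bins and starts at one. Its derivative is minus the sum of the numerators. Hence the denominator is $P(Y>t\mid x)$, and the numerators are the observed subdensities. These are linear in the signs and equal their base values after $2\alpha$. Lemma 4(a) applies with $\sum_DP_\circ(D)^2\lesssim h^pw\asymp n^{-2}$.

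**Step 2: The Hölder condition.** Within a bin, the $y$-derivative of either hazard equals a sinusoid in $\theta$ divided by $R_\circ$ at the start of the bin, plus $O(w)$. Its integral is $O(w^2)$ over a full bin and $O(w)$ over part of a bin. There are $O(1/w)$ bins. Both cumulative hazards are therefore $O(\zeta w)$-Lipschitz in $\phi(x)$, uniformly in $t\le1$. So (7) applies.

**Step 3: The coverage gap.** The average of $\lambda_T$ at $y$ and $-y$ is
$$\frac{a_\circ R_\circ+y^2w\sin^2\theta}{R_\circ^2-y^2w^2\sin^2\theta}\ \ge\ \frac{a_\circ}{R_\circ}+y^2w\sin^2\theta.$$
Let $v(x)$ be the change in the cumulative event hazard at $2\alpha$. Since $\phi$ is symmetrically distributed on each cell, $\int v\ge\zeta^2w\alpha\int\phi^2$ for every choice of signs. Step 2 gives $|v|\lesssim w$. Hence, for large $n$,
$$P(T<2\alpha)-\alpha=(1-\alpha)\int\{1-\exp(-v)\}\,dx\gtrsim w\asymp n^{-2/(d+1)}.$$
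Lemma 3 gives the claim. The null is again $P_\circ$, so the report may include the censoring law.

### C5 ORDINARY SAMPLES WITHOUT A SURVIVAL CURVE

The null prior must now vary the event-time law while keeping every reported quantile exact at every $x$. Fix an integer $k\ge2$. Constants in this section, including $\zeta$, may depend on $k$.

**Step 1: A family of laws.** Put $t_*=\min\mathcal A$, and divide $(0,t_*]$ into $2J+1$ equal intervals. Only events occur in the odd intervals, and only censorings occur in the even ones. Put $g_j=1-jt_*/(J\tau)$ for $0\le j\le J$. For $1\le j\le J$, let $I_j$ be the interval with centre $1-jt_*/(2J+2)$ and half-width $t_*/(8J+8)$.

Each cell has parameters $s_j\in I_j$ and $\xi_j,\xi_j'\in[-2,2]$. Put $y=\zeta h^\gamma|\phi(x)|$. Define $R(t)=P(Y>t\mid x)$ to be linear on each interval, with $R(0)=1$ and $R(t_*)=R_\circ(t_*)$. At the start and end of the $j$-th censoring interval, let its values be
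$$g_{j-1}s_j(1+y\xi_j)\qquad\text{and}\qquad g_js_j(1+y\xi_j').$$
For small $\zeta$, the function $R$ is strictly decreasing. Assign the hazard $-R'/R$ to $T$ on odd intervals and to $C$ on even intervals. Use the base hazards after $t_*$.

Multiplying the ratios of $R$ across the odd intervals gives
$$S(t\mid x)=S_\circ(t)\prod_{j\le J}\frac{1+y\xi_j}{1+y\xi_j'}\qquad(t\ge t_*). \tag{8}$$
Similarly, at the end of the $j$-th censoring interval, $G=g_j\prod_{i\le j}(1+y\xi_i')/(1+y\xi_i)$. The function $G$ is linear on even intervals and constant on odd ones. At $y=0$ it does not depend on any parameter, and (7) applies.

At $y=0$ both conditional densities are at most $3/2$, so they are at most $B$ for small $\zeta$. If the product in (8) is identically one, the law is regular and $Q_a\equiv2a$ for all $a\in\mathcal A$.

Given $x$, the density of $(Y,\delta)$ is affine in
$$\vartheta=(s_j,\ s_j\xi_j,\ s_j\xi_j')_{j\le J}.$$
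It equals the base density after $t_*$. Before $t_*$, all these densities have the same support and are bounded above and below on it. For any two priors on this family, the likelihood ratio of a cell containing $N$ subjects is therefore at most $K^N$ for a constant $K$.

**Step 2: Exact quantiles impose no polynomial relation of low degree.** Take $J=2k$. Let $\mathcal Z$ be the set of $\vartheta$ for which $s\in\prod_jI_j$, $\xi\in[-1,1]^J$, and $\xi'$ is a permutation of $\xi$. On $\mathcal Z$, the product in (8) is identically one.

**Lemma 5.** *No nonzero polynomial of degree at most $k$ vanishes on $\mathcal Z$.*

*Proof.* Write a polynomial in $\vartheta$ of degree at most $k$ as $\sum_{|\mathbf i|\le k}s^{\mathbf i}\pi_{\mathbf i}(\xi,\xi')$. The polynomial $\pi_{\mathbf i}$ involves only the pairs $(\xi_j,\xi_j')$ with $i_j>0$, of which there are at most $k$.

Suppose the polynomial vanishes on $\mathcal Z$. Since $s$ ranges over a box, each $\pi_{\mathbf i}$ vanishes whenever $\xi\in[-1,1]^J$ and $\xi'$ is a permutation of $\xi$. Any values in $[-1,1]^2$ for at most $k$ pairs can be completed to such a configuration: put the swapped pairs in unused positions and set the rest to zero. Hence every $\pi_{\mathbf i}$ is zero. The original polynomial then vanishes wherever all $s_j\ne0$, so it is zero. $\square$

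**Step 3: Q reports.** Let $\Phi(\vartheta)$ list the nonconstant monomials of degree at most $k$. By Lemma 5, $\Phi(\mathcal Z)$ lies in no affine hyperplane. It therefore contains the vertices $\Phi(\vartheta^0),\dots,\Phi(\vartheta^M)$ of a full-dimensional simplex.

Obtain $\tilde\vartheta^i$ from $\vartheta^i$ by increasing $\xi_1'$ by $\kappa$. For a small fixed $\kappa\in(0,1)$, continuity keeps the average of the $\Phi(\tilde\vartheta^i)$ inside the simplex. Thus the uniform law on the $\tilde\vartheta^i$ has the same moments, through degree $k$, as some law on the $\vartheta^i$. Use these two laws independently across cells to define $\Pi_1$ and $\Pi_0$, respectively.

Every null law is regular and has the same exact Q report. Under every alternative, (8) gives
$$S(2\alpha\mid x)=(1-\alpha)\frac{1+y\xi_1'}{1+y(\xi_1'+\kappa)}\le(1-\alpha)(1-\kappa y/2),$$
where $\xi_1'$ is the value before the shift. Hence $\Delta\gtrsim h^\gamma$.

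Given the covariates, the joint density of $N\le k$ subjects in a cell is a polynomial of degree at most $k$ in $\vartheta$. Their likelihood ratio is therefore one. Apply Lemma 4(b) with $\omega_N=K^{rN}\mathbb 1\{N>k\}$. When $nh^p\le1$, it gives
$$\log E_0\mathcal L^r\lesssim_r h^{-p}(nh^p)^{k+1}.$$
This is bounded for $h^p\asymp n^{-1-1/k}$. Lemma 3 gives $\mathcal R_n\ge n^{-(1+1/k)/d-o(1)}$. Since $k$ is arbitrary, $\mathcal R_n\ge n^{-1/d-o(1)}$.

**Step 4: QG reports.** Now take $J=1$ and $\xi_1=0$, and draw $s=s_1$ uniformly from $I_1$ in each cell. Under $\Pi_0$, put $\xi_1'=0$. All null laws are regular and share the same quantiles and censoring law.

The constant function is not in the span of $s,\dots,s^k$. Rescaling its orthogonal residual gives a function $\varphi$ on $I_1$ with
$$|\varphi|\le1,\qquad E\varphi(s)=\kappa>0,\qquad E[s^i\varphi(s)]=0\quad(1\le i\le k).$$
Under $\Pi_1$, put $\xi_1'=\varphi(s)$. By (8), the prior mean of $S(2\alpha\mid x)$ is at most $(1-\alpha)(1-\kappa y+2y^2)$. Hence $\Delta\gtrsim h^\gamma$ for small $h$.

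Consider a cell with $N\le k$ subjects, and expand the alternative joint density in their values of $y$. Each first-order term is $s\varphi(s)$ times a polynomial in $s$ of degree at most $N-1$, so it has mean zero. The cell likelihood ratio is therefore exactly one for $N=1$, and is $1+O(h^{2\gamma})$ for $2\le N\le k$. It has null mean one, so its $r$-th moment is $1+O(h^{4\gamma})$.

When $nh^p\le1$, Lemma 4(b) now gives
$$\log E_0\mathcal L^r\lesssim_r n^2h^{p+4\gamma}+h^{-p}(nh^p)^{k+1}.$$
This is bounded for
$$h^\gamma\asymp\min\big\{n^{-2/(d+4)},\ n^{-(1+1/k)/d}\big\}.$$
Apply Lemma 3 and let $k$ be arbitrarily large. This gives $\mathcal R_n\ge n^{-\max\{1/d,\,2/(d+4)\}-o(1)}$.

Combining each of these bounds with the parametric bound of C2 proves every entry of Table 1. $\square$
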